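# The Price of Dimension Reduction in Martingale Optimal Transport: Sharp Worst-Case Bounds for Single-Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vectorial martingale optimal transport gives the largest arbitrage-free price of an option on $d$ assets whose individual laws are known at $N$ maturities. We study how much of this price is lost, in the worst case over $N$ and the marginals, when the conditional dependence between the assets is restricted at every date. For two assets, every model is dominated in concordance order, at all dates, by a single-factor (conditionally comonotone) model. For a basket of $d$ assets with nonnegative weights, the fraction of the maximal variance that single-factor models are guaranteed to reach is exactly $(d+2\lfloor d/2\rfloor)/d^2$. This is the fraction obtained by treating the assets in pairs. For at-the-money calls the guaranteed fraction is of order $d^{-1/2}$, and over all strikes it is zero once $d\ge3$. A loss of order at least $\sqrt d$ at the money also occurs under any correlation floor above $-1$, with any fixed number of linear factors, and for every closed family of copulas that is stable under taking margins and omits at least one copula. The examples are small perturbations of Bachelier marginals with polynomially many maturities. The same construction shows that the groups of assets that can be made almost perfectly correlated may form any simplicial complex.

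## 1. Introduction

Write $[n]=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)$. Let $\vec\mu=(\mu_{t,i})_{t\in[N],\,i\in[d]}$ be probability measures on $\mathbb R$ with finite first moments, increasing in $t$ for the convex order $\preceq_c$. A *calibrated model* is an $\mathbb R^d$-valued martingale $(X_t)_{t=0}^N$, in some filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial, such that $X_{t,i}\sim\mu_{t,i}$ for all $t\in[N]$ and $i\in[d]$. The vectorial martingale optimal transport (VMOT) problem [11, 16] asks for
$$
V(c)=\sup\{\mathbb E[c(X)]\ :\ X\text{ is a calibrated model}\}.
$$
Vanilla option prices determine the marginals [7], so $V(c)$ is the upper price bound for the payoff $c$ implied by those prices. Dual attainment for this problem and its solution by linear programming are studied in [9, 10]. The programs grow exponentially with $d$, which makes it natural to search within a smaller class of models.

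For $N=1$ this works perfectly. The comonotone coupling maximizes supermodular payoffs in every dimension [17], and it gives the static upper bound for basket calls [13]. For two maturities, Eckstein, Guo, Lim and Obłój [11] obtained a one-dimensional first-period law for covariance payoffs, under a linearity condition on the marginals.

The closest work to ours is by Hiew, Lim, Pass and Souza [12]. For two assets and sums of supermodular payoffs, they proved under irreducibility and moment assumptions that some optimizer is comonotone at the first maturity. They also gave a three-asset example in which no optimizer has this property. Their example does not say whether the failure is large. It leaves open that single-factor models are always nearly optimal, or that a few more factors would suffice. Related positive results make this plausible: when the laws of the individual processes are fixed and stochastically monotone, conditionally comonotone couplings are optimal [3, 6, 18].

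We show that both possibilities are false for restrictions imposed at every date. We construct marginals for which one calibrated model makes all $d$ assets almost equal. Yet in every calibrated model whose conditional correlations stay above a prescribed level greater than $-1$, the equally weighted basket has at most about $\sqrt{2/d}$ times the volatility of one asset. Approaching the upper bound for a long-only basket can therefore require moves with correlation close to $-1$. Factor models and closed copula families suffer a loss of the same order.

In the other direction, we extend the two-asset theorem of [12] from the first date to all dates and apply it to the assets in pairs. For the basket variance, the resulting lower bound matches our examples exactly, for every $d$.

These are worst-case results. The marginals are constructed for the purpose, and we make no claim about market data. They have many maturities, which is necessary for a large loss at the money. Our results do not quantify the loss from restricting the first date alone.

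Section 2 states the theorems and explains the mechanism. Section 3 contains the construction and proves the main theorem. Section 4 proves the results on single-factor models and on groups of assets. Two auxiliary proofs are in the appendices.

## 2. Main Theorems

A law on $\mathbb R^m$ is *comonotone* if it is the law of $(g_1(U),\dots,g_m(U))$, with $U$ uniform on $(0,1)$ and each $g_i$ nondecreasing. A function $c$ is *supermodular* if $c(x)+c(y)\le c(x\vee y)+c(x\wedge y)$, and *submodular* if $-c$ is supermodular.

**Definition 2.1.** An *ansatz* is a family $\mathcal A=(\mathcal A_m)_{m\ge1}$ of sets of laws on $\mathbb R^m$ that is stable under deleting coordinates and under the maps $x\mapsto sx+z$, for $s>0$ and $z\in\mathbb R^m$. A martingale is an *$\mathcal A$-model* if, for every $t$, the conditional law of $X_t$ given $\mathcal F_{t-1}$ belongs to $\mathcal A$ almost surely.

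The filtration is arbitrary, so hidden state variables and path dependence are allowed. We consider four kinds of ansatz.

- **(A1) Single factor.** The comonotone laws.
- **(A2) Correlation floor.** For a fixed $\theta\in[0,1)$, the laws with finite second moments such that $\operatorname{Cov}(x_i,x_j)\ge-\theta\sqrt{\operatorname{Var}x_i\operatorname{Var}x_j}$ for all $i\ne j$.
- **(A3) $k$ factors.** For a fixed $k$, the laws of $(g_1(a_1\cdot Z),\dots,g_m(a_m\cdot Z))$. Here $Z$ is any random vector in $\mathbb R^k$, the loadings $a_i\in\mathbb R^k$ are arbitrary, and the $g_i$ are nondecreasing.
- **(A4) A proper copula family.** The laws admitting a copula in $\mathcal C_m$. Here each $\mathcal C_m$ is a uniformly closed set of $m$-dimensional copulas, the family is stable under deleting coordinates, and at least one copula in some dimension is omitted.

For example, the Gaussian copulas form a family as in (A4).

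### 2.1. Main Theorem

Let $S=\frac1d\sum_iX_{N,i}$, let $G$ be a standard normal variable, and let $W_1$ be the Wasserstein distance. Set
$$
\kappa_{d,b}=\frac1{d^2}\max_\Pi\sum_{B\in\Pi}|B|^2\ \le\ \frac bd,
$$
where $\Pi$ ranges over the partitions of $[d]$ into blocks of size at most $b$. In particular,
$$
\kappa_d:=\kappa_{d,2}=\frac{d+2\lfloor d/2\rfloor}{d^2}.
$$

**Theorem 2.2.** *Let $\mathcal A$ be one of* (A1)–(A4). *There are integers $b$ and $C_{\mathcal A}$, depending only on $\mathcal A$, with the following property. For all $d>b$ and $\varepsilon\in(0,1)$, there are $N\le(d/\varepsilon)^{C_{\mathcal A}}$ and centered, finitely supported marginals $\vec\mu$ such that:*

*i) For some $0<\tau_1\le\dots\le\tau_N=1$, we have $W_1(\mu_{t,i},\mathcal N(0,\tau_t))\le\varepsilon$ for all $t,i$.*

*ii) Some calibrated model satisfies*
$$
\max_{i,j}\mathbb E|X_{N,i}-X_{N,j}|^2\le\varepsilon,\qquad \mathbb E S^2\ge1-\varepsilon,\qquad W_1(\operatorname{Law}(S),\mathcal N(0,1))\le\varepsilon .
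$$

*iii) Every calibrated $\mathcal A$-model satisfies, for all convex $1$-Lipschitz functions $f$,*
$$
\mathbb ES^2\le\kappa_{d,b}+\varepsilon,\qquad \mathbb Ef(S)\le\mathbb Ef\big(\sqrt{\kappa_{d,b}}\,G\big)+\varepsilon .
$$

*One can take $b=2$ for* (A1), *for* (A2), *and for* (A3) *with $k=1$. For* (A3) *in general, one can take $b\le Ck$ with an absolute constant $C$.*

Thus, up to $\varepsilon$, the basket has Bachelier volatility $1$ in one calibrated model, while $\mathcal A$-models price every basket call at a volatility of at most $\sqrt{b/d}$. The order in $d$ is optimal whenever $\mathcal A$ allows independent assets, since these reach at least $1/d$ of the maximal variance.

The phenomenon persists under the irreducibility assumption of [12].

**Proposition 2.3.** *For* (A1) *and* (A2), *the marginals in Theorem 2.2 may instead be chosen with smooth positive densities and with $\int|x-z|\,d(\mu_{t+1,i}-\mu_{t,i})(x)>0$ for all $z\in\mathbb R$, $t<N$ and $i\in[d]$.*

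### 2.2. What a Single Factor Achieves

Let $V^{\rm sf}(c)$ be the supremum of $\mathbb E[c(X)]$ over calibrated single-factor models, that is, over calibrated (A1)-models.

For laws on $\mathbb R^2$, write $\alpha\trianglelefteq\alpha'$ if they have the same marginals and the distribution function of $\alpha$ is everywhere at most that of $\alpha'$. This is the concordance order. By [8], it implies $\int c\,d\alpha\le\int c\,d\alpha'$ for every continuous supermodular $c$ satisfying
$$
|c(x)|\le v_1(x_1)+v_2(x_2),\tag{2.1}
$$
where $v_1,v_2$ are real-valued and integrable for the respective marginals.

**Theorem 2.4.** *Let $d=2$. For every calibrated model $X$ there is a calibrated Markov single-factor model $X'$ with $\operatorname{Law}(X_t)\trianglelefteq\operatorname{Law}(X'_t)$ for all $t\in[N]$. Consequently $V^{\rm sf}(c)=V(c)$ for $c=\sum_tc_t(x_t)$, whenever each $c_t$ is continuous, supermodular and satisfies* (2.1).

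For weights $w_i\ge0$, let $S_w=\sum_iw_iX_{N,i}$ and $m_w=\mathbb ES_w$. In the next theorem $d$ is fixed. The infima run over all $N$, $\vec\mu$ and $w$ for which the denominator is positive, with finite second moments in i).

**Theorem 2.5.** *Let $d\ge2$.*

*i) For the basket variance,*
$$
\inf\frac{V^{\rm sf}\big((S_w-m_w)^2\big)}{V\big((S_w-m_w)^2\big)}=\kappa_d .
$$

*ii) For the at-the-money call,*
$$
\frac1{\sqrt{8d}}\ \le\ \inf\frac{V^{\rm sf}\big((S_w-m_w)^+\big)}{V\big((S_w-m_w)^+\big)}\ \le\ \sqrt{\kappa_d}\ \le\ \sqrt{\frac2d}.
$$
*With $N$ maturities, this ratio is also at least $1/(4N)$.*

*iii) If $d\ge3$ and the strike $K$ varies as well, then*
$$
\inf\frac{V^{\rm sf}\big((S_w-K)^+\big)}{V\big((S_w-K)^+\big)}=0 .
$$

### 2.3. Groups of Assets

Another way to reduce the dimension is to solve VMOT for small groups of assets and combine the answers. With one maturity this is exact for covariances, because one coupling maximizes all of them. With many maturities, the groups that can move together are arbitrary.

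**Theorem 2.6.** *Let $\mathcal K$ be a family of subsets of $[d]$ that contains the singletons and is closed under taking subsets, and let $\varepsilon>0$. There are $N$ and centered, finitely supported marginals with terminal variance $1$ such that, for all $a_{ij}\ge0$,*
$$
\bigg|\,V\Big(\sum_{i<j}a_{ij}x_{N,i}x_{N,j}\Big)-\max_\Pi\sum_{B\in\Pi}\ \sum_{i,j\in B,\ i<j}a_{ij}\bigg|\le\varepsilon\sum_{i<j}a_{ij}.
$$
*Here $\Pi$ ranges over the partitions of $[d]$ into members of $\mathcal K$.*

For example, let $\mathcal K$ consist of the sets of size at most $b$. Then any $b$ assets can be made almost perfectly correlated, while $V(S^2)\le b/d+\varepsilon$.

### 2.4. Motivation and Heuristic

In our examples each asset performs a simple random walk with $n$ steps. The marginals force assets at different sites to move at different dates, so only assets at the same site can be correlated.

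Suppose that walks sharing a site separate with probability $p$ per step. If $p\ll n^{-1/2}$, they stay together. If $p\gg n^{-1/2}$, they are apart most of the time. This is the familiar threshold for sticky random walks [2, 14]. We therefore need a single step in which restricted models separate far more often than the best model does. Both probabilities may be tiny, since only their ratio matters.

We build this step from $J$ small moves of size $\delta$. Each is followed by a larger move that records the accumulated displacement in the position of every asset. In the good model the small moves partly cancel, and the separation probability is of order $\delta\sqrt J$. A restricted model makes an error of order $\delta$ at each small move. The recording prevents these errors from cancelling, so its separation probability is at least of order $\delta J$.

## 3. Tests, Amplification and Proof of the Main Theorem

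Distances are taken in the maximum norm. We write $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$, and $x_I$ for the restriction of $x$ to a nonempty set $I\subseteq[d]$. Such a set is called a *group*.

A real martingale pair $(Y,Y')$ *respects* a point $z$ if, almost surely, $Y\ge z$ implies $Y'\ge z$ and $Y\le z$ implies $Y'\le z$. The following standard fact underlies the irreducible decomposition of [5].

**Lemma 3.1.** *If one martingale pair respects $z$, then so does every martingale pair with the same marginals.*

*Proof.* With $\operatorname{sgn}0=0$,
$$
\mathbb E|Y'-z|-\mathbb E|Y-z|=\mathbb E\big[\,|Y'-z|-\operatorname{sgn}(Y-z)(Y'-z)\big].
$$
The integrand on the right is nonnegative, and it vanishes almost surely exactly when $z$ is respected. The left side depends only on the marginals. ∎

### 3.1. Tests and a Single Step

**Definition 3.2.** A *test* consists of a law $\lambda$ on $[-1,1]^d$ and laws $\omega_1,\dots,\omega_d$ on $[-1,1]$, all centered and finitely supported.

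i) A group $I$ *passes* the test if there are random vectors $v\in\mathbb R^d$ and $\xi\in\mathbb R^I$ with
$$
v\sim\lambda,\qquad \xi_i\sim\omega_i\quad(i\in I),\qquad \mathbb E[v_I\mid\xi]=\xi .
$$
We require every singleton to pass.

ii) Let $H_I\subseteq\mathbb R^I$ be the linear span of $\mathbf 1$ and the vectors $v_I$, $v\in\operatorname{supp}\lambda$. Let $\Gamma_I=\prod_{i\in I}\operatorname{supp}\omega_i$. The group $I$ *fails under $\mathcal A$ with margin $\gamma\in(0,1]$* if
$$
\int\operatorname{dist}(x,H_I)\,d\rho(x)\ge\gamma
$$
for every centered $\rho\in\mathcal A_{|I|}$ carried by $\Gamma_I$.

Passing involves no ansatz, so a group may pass a test and also fail it under $\mathcal A$.

Fix a test with $|\operatorname{supp}\lambda|\le r$ and an integer $J\ge1$. Put
$$
Q=(J+1)^r,\qquad s=\frac1{2JQ},\qquad\delta=\frac s{4J},\qquad M=2J+1.\tag{3.1}
$$

**Lemma 3.3.** *There are finitely supported laws $\nu_{t,i}$, for $0\le t\le M$ and $i\in[d]$, with the following properties. The law $\nu_{0,i}$ is the point mass at $0$, the law $\nu_{M,i}$ is uniform on $\{-1,1\}$, and $\nu_{t,i}$ is carried by $(-1,1)$ for $t<M$. Moreover:*

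*i) If $I$ passes, there is an $\mathbb R^I$-valued martingale $Z$ with $Z_{t,i}\sim\nu_{t,i}$ and*
$$
\mathbb P(Z_{M,i}\ne Z_{M,i'})\le\delta\sqrt J\qquad(i,i'\in I).
$$

*ii) Suppose that $I$ fails under $\mathcal A$ with margin $\gamma$. Let $Z$ be an $\mathbb R^I$-valued $\mathcal A$-model. Assume that, for each $i\in I$, the law of the path $(Z_{t,i})_t$ is absolutely continuous with respect to the law of some martingale with marginals $(\nu_{t,i})_t$. Then*
$$
\mathbb P\big(\operatorname{osc}(Z_M)>0\big)\ge\gamma J\delta/2 .
$$

Part ii) assumes only absolute continuity so that it can be applied after conditioning.

*Proof.* **Construction.** Let $I$ pass, and let $(\xi^j,v^j)_{j\in[J]}$ be independent copies of the pair in Definition 3.2. Put $T_j=v^1+\dots+v^j$, with $T_0=0$. The vector $T_j$ is determined by how often each atom of $\lambda$ has occurred, so it has at most $Q$ possible values. Fix, independently of $I$, an injection $\iota_j$ of these values into $[Q]$.

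Define $P_0=0$ and
$$
P_j=\pm\big((j-1)Q+\iota_j(T_j)\big).
$$
The sign is drawn with fresh randomness so that $P_j$ has conditional mean $P_{j-1}$, given the past and $(\xi^j,v^j)$. This is possible because $|P_{j-1}|\le(j-1)Q<|P_j|$. The integer $P_j$ determines $T_j$, and we write $T_j=\sigma_j(P_j)$. Set
$$
Z_{2j}=sP_j\mathbf 1+\delta(T_j)_I\quad(0\le j\le J),\qquad Z_{2j+1}=Z_{2j}+\delta\xi^{j+1}\quad(0\le j<J).
$$
Every coordinate of these vectors is within $J\delta=s/4$ of $sP_j$, and $|sP_j|\le1/2$. Finally, take one independent uniform variable $U$. Let $Z_{M,i}=1$ if $U\le(1+Z_{2J,i})/2$, and $Z_{M,i}=-1$ otherwise.

Reveal $\xi^j$ at time $2j-1$, the pair $(v^j,P_j)$ at time $2j$, and $U$ at time $M$. Since $\mathbb E[v_I^j\mid\xi^j]=\xi^j$, the process $Z$ is a martingale. The law of $(P_j,T_j)$ depends only on $\lambda$, and $\xi_i^{j+1}\sim\omega_i$ is independent of this pair. Hence $\nu_{t,i}:=\operatorname{Law}(Z_{t,i})$ depends neither on $I$ nor on the chosen coupling. It is defined for every $i$ because singletons pass.

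**Proof of i).** The variables $v_i^j-v_{i'}^j$, $j\in[J]$, are independent, centered and bounded by $2$. Therefore
$$
\mathbb P(Z_{M,i}\ne Z_{M,i'})=\frac\delta2\,\mathbb E|T_{J,i}-T_{J,i'}|\le\delta\sqrt J .
$$

**Proof of ii).** Fix $0\le j<J$. By the form of $\nu_{2j,i}$, almost surely
$$
Z_{2j,i}=sp_i+\delta\,\sigma_j(p_i)_i\tag{3.2}
$$
for some possible value $p_i$ of $P_j$, which may now depend on $i$.

Between times $2j$ and $2j+1$, the martingale constructed above respects every point of $s(\mathbb Z+\frac12)$. By Lemma 3.1 and absolute continuity, $Z_{\cdot,i}$ does not cross these points either. So $Z_{2j+1,i}$ is an atom of $\nu_{2j+1,i}$ belonging to the same integer $p_i$. It follows that
$$
Z_{2j+1}-Z_{2j}\in\delta\,\Gamma_I\quad\text{almost surely.}\tag{3.3}
$$

Let $A_j$ be the event that the integers $p_i$, $i\in I$, in (3.2) are all equal. The process $\operatorname{osc}(Z_t)$ is a submartingale, and
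$$
\mathbb P\big(\operatorname{osc}(Z_M)>0\big)=\tfrac12\,\mathbb E\operatorname{osc}(Z_M).
$$

Suppose first that $\mathbb P(A_j)\le1/2$ for some $j<J$. Outside $A_j$ we have $\operatorname{osc}(Z_{2j})\ge s/2$. Hence $\frac12\mathbb E\operatorname{osc}(Z_M)\ge s/8=J\delta/2$, which suffices.

Suppose instead that $\mathbb P(A_j)>1/2$ for all $j<J$. The process $R_t=\operatorname{dist}(Z_t,H_I)$ is a submartingale. On $A_j$, (3.2) gives $Z_{2j}\in H_I$. The conditional law of $(Z_{2j+1}-Z_{2j})/\delta$ is centered, belongs to $\mathcal A$, and is carried by $\Gamma_I$ by (3.3). Since $I$ fails,
$$
\mathbb E[R_{2j+1}\mid\mathcal F_{2j}]\ge R_{2j}+\gamma\delta\,1_{A_j}.
$$
Summing over $j$ gives $\mathbb ER_M\ge\gamma J\delta/2$. Finally $R_M\le\frac12\operatorname{osc}(Z_M)$, because $\mathbf 1\in H_I$. ∎

### 3.2. Amplification

**Proposition 3.4.** *Consider $D$ tests, each with $|\operatorname{supp}\lambda|\le r$. Suppose that for each $\ell\in[D]$ a group $I_\ell$ fails the $\ell$-th test under $\mathcal A$ with margin $\gamma$. Let $J$ be a perfect square and, in the notation* (3.1), *put*
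$$
n=\delta^{-2}J^{-3/2}=64J^{5/2}Q^2,\qquad N=Mn(n+1)/2 .
$$
*There are centered, finitely supported marginals $\vec\mu$ and dates $0=t_0<\dots<t_n=N$ with the following properties. We write $Y_m=\sqrt n\,X_{t_m}$ and $\Delta_m=Y_{m+1}-Y_m$.*

*i) In every calibrated model, each $(Y_{m,i})_m$ is a simple symmetric random walk, and $|\sqrt nX_{t,i}-Y_{m,i}|\le1$ for $t_m\le t\le t_{m+1}$. Moreover,*
$$
\mathbb E[\Delta_{m,i}\Delta_{m,j}\mid\mathcal F_{t_m}]\le1_{\{Y_{m,i}=Y_{m,j}\}}.\tag{3.4}
$$

*ii) If a group $I$ passes all the tests, its assets admit a calibrated model in which, for all $i,j\in I$,*
$$
\mathbb E|X_{N,i}-X_{N,j}|\le2J^{-1/4},\qquad\mathbb E|X_{N,i}-X_{N,j}|^2\le6J^{-1/6}.
$$

*iii) Let $E_m$ be the event that $Y_m$ is constant on at least one of the groups $I_\ell$. In every calibrated $\mathcal A$-model,*
$$
\frac1n\sum_{m<n}\mathbb P(E_m)\le\zeta:=\frac{4D^2\sqrt d}{\gamma J^{1/4}}.
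$$

*Proof.* We work with the process $\sqrt nX$.

**The marginals.** Divide time into rounds $m=0,\dots,n-1$, which use the $D$ tests in cyclic order. Round $m$ runs from $t_m$ to $t_{m+1}$. It has one *slot* of $M$ steps for each site $y=-m,-m+2,\dots,m$.

Define a reference martingale for asset $i$, started at $0$, as follows. If it is at $y$ when the slot of $y$ begins, it follows $y+Z_{\cdot,i}$. Here $Z_{\cdot,i}$ is a fresh copy of the martingale of Lemma 3.3 for the singleton $\{i\}$ and the current test. Otherwise it stays put during that slot. A move changes the parity of the position, so the asset takes part in exactly one slot per round. Let $\mu_{t,i}$ be the law at time $t$ of this martingale divided by $\sqrt n$.

**Proof of i).** During the slot of $y$, every step of the reference martingale respects every integer other than $y$. By Lemma 3.1, the same is true in any calibrated model. Positions at the start of a slot are integers, so an asset that is not at $y$ stays put.

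Subtract this stationary mass from the marginals. We obtain the following fact:

$(*)$ *Conditionally on being at $y$ when the slot of $y$ begins, the displacement of asset $i$ during the slot is a martingale with marginals $(\nu_{t,i})_t$.*

Thus in round $m$ asset $i$ moves only in the slot of $Y_{m,i}$. It stays within distance $1$ of $Y_{m,i}$, and $\Delta_{m,i}=\pm1$. A martingale with increments $\pm1$ is a simple symmetric random walk.

If $Y_{m,i}\ne Y_{m,j}$, the two increments are martingale increments over disjoint slots, so their conditional covariance is zero. Otherwise it is at most $1$. This proves (3.4).

**Proof of ii).** In each slot draw a fresh copy of the martingale of Lemma 3.3 i) for the group $I$. Let those assets of $I$ that are at the active site follow their coordinates of this copy. This defines a martingale with the required marginals.

The difference $Y_{m,i}-Y_{m,j}$ is a martingale on $2\mathbb Z$ with steps of size at most $2$. Its absolute value therefore has zero drift away from $0$. At $0$ the drift is at most $2\delta\sqrt J$, by Lemma 3.3 i). With $F=X_{N,i}-X_{N,j}$, we get
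$$
\mathbb E|F|\le2\delta\sqrt{Jn}=2J^{-1/4}.
$$
Since $\mathbb EX_{N,i}^4\le3$, we have $\mathbb EF^4\le48$. Hölder's inequality gives $\mathbb EF^2\le(\mathbb E|F|)^{2/3}(\mathbb EF^4)^{1/3}\le6J^{-1/6}$.

**Proof of iii).** Fix $\ell$, and let $O_m$ be the oscillation of $Y_m$ over $I_\ell$. Put
$$
p_m=\mathbb P(O_m=0),\qquad q_m=\mathbb P(O_m=0,\ O_{m+1}>0),\qquad e=\gamma J\delta/2\le1 .
$$
The process $O$ is a submartingale, and it leaves $0$ by a jump of size $2$. Hence
$$
\sum_{m<n}q_m\le\tfrac12\mathbb EO_n\le\mathbb E\max_i|Y_{n,i}|\le\sqrt{dn}.\tag{3.5}
$$

Suppose round $m$ uses the $\ell$-th test. Condition on the event that all assets of $I_\ell$ are at a given site $y$ at time $t_m$, assuming it has positive probability. This event belongs to $\mathcal F_{t_m}$, so the displacements of these assets during the slot of $y$ still form an $\mathcal A$-model. By $(*)$, they satisfy the absolute continuity assumption of Lemma 3.3 ii). Applying that lemma and summing over $y$ gives $q_m\ge e\,p_m$.

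Now take any $m\le n-D$, and let $m'\in\{m,\dots,m+D-1\}$ be a round that uses the $\ell$-th test. Then
$$
p_m\le p_{m'}+\sum_{h=m}^{m'-1}q_h\le\frac1e\sum_{h=m}^{m+D-1}q_h .
$$
Summing over $m$ and using (3.5),
$$
\sum_{m<n}p_m\le D+\frac{D\sqrt{dn}}e\le\frac{2D\sqrt{dn}}e .
$$
Sum over $\ell$, divide by $n$, and use $e\sqrt n=\gamma J^{1/4}/2$. ∎

### 3.3. A Test for Each Ansatz

Let $\lambda$ be a centered, finitely supported law on $[-1,1]^q$, and let $\omega_i$ be its marginals. Every group passes this test, with $\xi=v_I$. We call $\lambda$ an *obstruction of order $q$* for $\mathcal A$ if $[q]$ fails the test under $\mathcal A$ with some positive margin.

The *grid* of a finitely supported law is the product of the supports of its marginals. Such a law is *excluded* by $\mathcal A$ if it is not a limit of laws in $\mathcal A$ carried by its grid. Exclusion is unaffected by translation and positive scaling, and we scale laws into the unit cube without further mention.

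**Lemma 3.5.** *i) Let $\lambda$ be a centered excluded law on $\mathbb R^q$ with affinely independent support $\Lambda$ and grid $\Gamma$. If $\Gamma\cap\operatorname{span}(\mathbf 1,\Lambda)=\Lambda$, then $\lambda$ is an obstruction.*

*ii) If $\mathcal A$ excludes a law on $\mathbb R^m$ with $r$ atoms, then it has an obstruction of order $m+r+1$.*

*Proof.* i) Suppose not. Then there are centered laws in $\mathcal A$, carried by $\Gamma$, whose mean distance to $\operatorname{span}(\mathbf 1,\Lambda)$ tends to zero. A subsequence converges to a centered law on $\Lambda$. By affine independence this law is $\lambda$, contradicting exclusion.

ii) Let $z_1,\dots,z_r$ be the atoms, and let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis of $\mathbb R^r$. Give the point $(z_a,\mathbf e_a,0)$ the mass of $z_a$, and let $\lambda$ be the centered translate of the resulting law. Its support is affinely independent. It is excluded because $\mathcal A$ is stable under deleting coordinates.

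Let $x\in\Gamma\cap\operatorname{span}(\mathbf 1,\Lambda)$. Its last coordinate is zero, so $x\in\operatorname{span}\Lambda$. Undoing the translation turns $x$ into an affine combination of the points $(z_a,\mathbf e_a,0)$. The coefficients of this combination are its middle $r$ coordinates, which lie in $\{0,1\}$. Exactly one of them therefore equals $1$, and $x\in\Lambda$. Now apply i). ∎

**Lemma 3.6.** *Each of* (A1)–(A4) *has an obstruction. Its order can be taken to be $3$ for* (A1), (A2), *and* (A3) *with $k=1$. It can be taken at most $Ck$ for* (A3) *in general.*

*Proof.* **(A1) and (A2).** Let $\lambda$ be uniform on $\pm(1,-1,0)$. Its first two coordinates have correlation $-1$, so it is excluded. The span in Lemma 3.5 i) is the plane $\{x_1+x_2=2x_3\}$. This plane meets the grid $\{-1,1\}^2\times\{0\}$ exactly in the support of $\lambda$.

**(A3) with $k=1$.** Let $\lambda$ be the centered translate of the uniform law on
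$$
(0,0,0),\qquad(2,6,4),\qquad(6,4,5).
$$
The span is again $\{x_1+x_2=2x_3\}$, and the translation preserves this plane. The three points are affinely independent, and they are the only points of their grid in the plane. Under a one-factor law, the pair $(x_1,x_2)$ is comonotone or becomes so after a sign change. Such a law cannot charge all of $(0,0)$, $(2,6)$ and $(6,4)$. Hence $\lambda$ is excluded, and Lemma 3.5 i) applies.

**(A3) in general.** Alon, Frankl and Rödl [1] proved the following, with an absolute constant $c>0$. For every $m$ there is an $m\times m$ matrix with entries $\pm1$ such that every real matrix with these strict signs has rank at least $cm$. Take the least $m$ with $cm>k+1$, and consider the uniform law on the distinct rows of this matrix.

Suppose a $k$-factor law charged every row. For each row $h$, choose a value $z_h$ of the factor that produces it. Since $g_i$ is nondecreasing, there is a threshold $u_i$ such that $a_i\cdot z_h-u_i$ has the strict sign of entry $(h,i)$ for all $h$. These numbers form a matrix of rank at most $k+1$, a contradiction. So the uniform law is excluded, and Lemma 3.5 ii) gives an obstruction of order at most $2m+1$.

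**(A4).** Let $C_0\notin\mathcal C_m$ be a copula, and choose an integer $L$ such that the uniform distance from $C_0$ to $\mathcal C_m$ exceeds $2m/L$. Let $\rho$ be the law of $(\lceil LU_1\rceil,\dots,\lceil LU_m\rceil)$, where $U$ has distribution function $C_0$.

Suppose that laws on $[L]^m$ with copulas in $\mathcal C_m$ converged to $\rho$. Copulas are $1$-Lipschitz in each variable, so a subsequence of these copulas would converge uniformly to a copula $C'\in\mathcal C_m$ of $\rho$. Then $C'=C_0$ on $\{0,1/L,\dots,1\}^m$, and $\|C'-C_0\|_\infty\le2m/L$. This is a contradiction. Thus $\rho$ is excluded, and Lemma 3.5 ii) applies. ∎

### 3.4. Proof of the Main Theorem

We use a one-sided form of Lindeberg's argument, proved in Appendix A.

**Lemma 3.7.** *Let $(L_m,\mathcal G_m)_{m=0}^n$ be a martingale with $L_0=0$ and increments bounded by $n^{-1/2}$. Let $\kappa\in[0,1]$, and let $E_m\in\mathcal G_m$ satisfy $\frac1n\sum_{m<n}\mathbb P(E_m)\le\zeta$. Suppose that $\operatorname{Var}(L_{m+1}\mid\mathcal G_m)\le\kappa/n$ outside $E_m$. Then $\mathbb EL_n^2\le\kappa+\zeta$, and*
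$$
\mathbb Ef(L_n)\le\mathbb Ef(\sqrt\kappa\,G)+C(\zeta^{1/2}+n^{-1/6})
$$
*for every convex $1$-Lipschitz $f$, with an absolute constant $C$.*

*Proof of Theorem 2.2.* Take an obstruction of order $q$ from Lemma 3.6, and set $b=q-1$. For every $I\subseteq[d]$ of size $q$, place the obstruction in the coordinates $I$, in increasing order, and put zero in the other coordinates. Let the $\omega_i$ be the marginals of this law.

This gives $D=\binom dq$ tests. The group $[d]$ passes all of them, and each $I$ fails its own test under $\mathcal A$. The parameters $r$ and $\gamma$ depend only on $\mathcal A$. Take the marginals given by Proposition 3.4.

For i), put $\tau_t=(m+1)/n$ when $t_m<t\le t_{m+1}$. Proposition 3.4 i) and the Berry–Esseen bound in $W_1$ give
$$
W_1(\mu_{t,i},\mathcal N(0,\tau_t))\le Cn^{-1/2}.
$$

For ii), use the model of Proposition 3.4 ii) with $I=[d]$. It satisfies $\mathbb E|X_{N,i}-X_{N,j}|^2\le6J^{-1/6}$. Since $\mathbb EX_{N,i}^2=1$, it also satisfies
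$$
\mathbb ES^2\ge1-3J^{-1/6},\qquad W_1(\operatorname{Law}(S),\mathcal N(0,1))\le2J^{-1/4}+Cn^{-1/2}.
$$

For iii), take a calibrated $\mathcal A$-model and set $L_m=\frac1d\sum_iX_{t_m,i}$. Partition the assets according to the value of $Y_{m,i}$. Outside $E_m$, every block has size at most $b$, and (3.4) gives
$$
\operatorname{Var}(L_{m+1}\mid\mathcal F_{t_m})\le\kappa_{d,b}/n .
$$
Lemma 3.7 now gives both inequalities, with errors $\zeta$ and $C(\zeta^{1/2}+n^{-1/6})$.

Since $D\le d^q$ and $n\ge J$, all these errors are at most $\varepsilon$ for some perfect square $J$ bounded by a fixed power of $d/\varepsilon$. For fixed $r$, the number $N$ is polynomially bounded in $J$. This gives the bound on $N$. ∎

## 4. Single-Factor Models and Related Examples

### 4.1. Two Assets at All Dates

We use two known results. The first is Strassen's theorem [19]: for laws on $\mathbb R^m$ with finite first moments, $\alpha\preceq_c\beta$ holds exactly when some martingale kernel sends $\alpha$ to $\beta$. The second is the key observation of [12, Proposition 3.3]: if $f:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ is submodular, then so is its convex biconjugate $f^{**}$.

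**Lemma 4.1.** *Let $\alpha,\alpha',\beta$ be laws on $\mathbb R^2$ with finite first moments, such that $\alpha\preceq_c\beta$ and $\alpha\trianglelefteq\alpha'$. Then there is a law $\beta'$ with $\alpha'\preceq_c\beta'$ and $\beta\trianglelefteq\beta'$.*

*Proof.* **Finite supports.** Let $\Gamma$ be the grid of $\beta$. The rectangle $\operatorname{conv}\Gamma$ carries $\alpha$, and therefore also $\alpha'$. So the set $\mathcal B$ of laws $\beta'$ on $\Gamma$ with $\alpha'\preceq_c\beta'$ is nonempty, convex and compact.

Let $\mathcal M$ be the cone of signed measures on $\Gamma$ that give a nonnegative integral to every supermodular function on $\Gamma$. Functions of one variable and indicators of lower quadrants are supermodular. It therefore suffices to show that $\mathcal B$ meets $\beta+\mathcal M$.

Suppose it does not. Strict separation gives $f:\Gamma\to\mathbb R$ with
$$
\min_{\beta'\in\mathcal B}\int f\,d\beta'>\sup_{\sigma\in\mathcal M}\int f\,d(\beta+\sigma).
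$$
The right side is finite. By the bipolar theorem $f$ is submodular, and the right side equals $\int f\,d\beta$.

Extend $f$ by $+\infty$ outside the lattice $\Gamma$. Then $f^{**}$ is convex, submodular, and finite on $\operatorname{conv}\Gamma$. Every $x\in\operatorname{conv}\Gamma$ is the barycenter of a law on $\Gamma$ under which $f$ has mean $f^{**}(x)$. Hence
$$
\min_{\beta'\in\mathcal B}\int f\,d\beta'\le\int f^{**}d\alpha'\le\int f^{**}d\alpha\le\int f^{**}d\beta\le\int f\,d\beta .
$$
The second inequality follows from $\alpha\trianglelefteq\alpha'$ by summation by parts, and the third from the convex order. This contradicts the separation.

**General laws.** Let $(A,B)$ be a martingale pair with laws $\alpha$ and $\beta$. Let $g_n$ truncate each coordinate to $[-n,n]$ and round it toward zero to a multiple of $2^{-n}$. Put
$$
A_n=g_n(A),\qquad B_n=A_n+\mathbb E[B-A\mid g_n(A),g_n(B)].
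$$
These form finitely valued martingale pairs that converge to $(A,B)$ in $L^1$. Since $g_n$ acts on each coordinate by a nondecreasing map, $\operatorname{Law}(A_n)\trianglelefteq(g_n)_\#\alpha'$.

The finite case gives laws $\beta'_n$ with $(g_n)_\#\alpha'\preceq_c\beta'_n$ and $\operatorname{Law}(B_n)\trianglelefteq\beta'_n$. Their marginals converge in $W_1$, so a subsequence of $(\beta'_n)$ converges in $W_1$. Both orders pass to this limit. ∎

*Proof of Theorem 2.4.* Let $U_1,\dots,U_N$ be independent uniform variables, and put $X'_0=X_0$. Suppose that $X'_{t-1}$ has been constructed from $U_1,\dots,U_{t-1}$, with $\operatorname{Law}(X_{t-1})\trianglelefteq\operatorname{Law}(X'_{t-1})$.

Lemma 4.1 gives a law $\beta'$ with $\operatorname{Law}(X'_{t-1})\preceq_c\beta'$ and $\operatorname{Law}(X_t)\trianglelefteq\beta'$. Choose a martingale kernel from $\operatorname{Law}(X'_{t-1})$ to $\beta'$. Let $g_{t,i}(x,\cdot)$ be the quantile function of its $i$-th marginal at $x$, and set
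$$
X'_{t,i}=g_{t,i}(X'_{t-1},U_t),\qquad i=1,2.\tag{4.1}
$$
This replaces each conditional law by the comonotone law with the same marginals. Conditional means are unchanged, and conditional joint distribution functions can only increase. So the new step is a martingale step, and $\beta'\trianglelefteq\operatorname{Law}(X'_t)$. Induction proves the first assertion, and the second follows from [8]. ∎

### 4.2. Pairing the Assets

*Proof of Theorem 2.5.* **Upper bounds.** For $d=2$ they are trivial, since $\kappa_2=1$. For $d\ge3$, apply Theorem 2.2 to (A1), with $w_i=1/d$, and let $\varepsilon\to0$. The infimum for the variance is at most $\kappa_d$. The infimum for the call with strike $K$ is at most
$$
\frac{\mathbb E(\sqrt{\kappa_d}\,G-K)^+}{\mathbb E(G-K)^+}.
$$
This equals $\sqrt{\kappa_d}$ at $K=0$. It tends to zero as $K\to\infty$, because $\kappa_d<1$. This proves iii) and the upper bounds in i) and ii).

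**Lower bound in i).** Let $X$ be a calibrated model. Put $v=\operatorname{Var}S_w$ and $v_0=\sum_iw_i^2\operatorname{Var}X_{N,i}$. The Cauchy–Schwarz inequality gives $v_0\ge v/d$.

Split the assets into $\lfloor d/2\rfloor$ pairs and at most one singleton. Apply (4.1) to each pair, using the same variables $U_t$ for all pairs. Drive the singleton by these variables too, through the quantile functions of any calibrated martingale kernels. The result is a calibrated single-factor model $X'$.

Within each pair, the terminal covariance is at least that of $X$. Every other terminal covariance is nonnegative, because it is the sum of the expected conditional covariances of comonotone increments.

If the pairing is chosen uniformly at random, each pair occurs with probability $p=\lfloor d/2\rfloor/\binom d2$. So for some pairing,
$$
\operatorname{Var}\Big(\sum_iw_iX'_{N,i}\Big)\ge v_0+p(v-v_0)\ge\Big(p+\frac{1-p}d\Big)v=\kappa_dv .
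$$

**Lower bounds in ii).** Absorb the weights into the assets and center them. Write $\Sigma_t=\sum_iX_{t,i}$ and $a=\sum_i\mathbb E|X_{N,i}|$. In every calibrated model the call is worth $\frac12\mathbb E|\Sigma_N|\le a/2$.

By Kellerer's theorem on Lipschitz kernels [15] (see also [4]), two laws on $\mathbb R$ in convex order are joined by a martingale kernel that is stochastically nondecreasing in the starting point, on a set of full measure. Composing the quantile functions of such kernels represents asset $i$ as $X_{N,i}=\Phi_i(U_{1,i},\dots,U_{N,i})$, with independent uniform variables. The function $\Phi_i$ is nondecreasing on a set of full measure, and we extend it to a nondecreasing function on $(0,1)^N$.

First take all the $U_{t,i}$ independent. Symmetrization and Khintchine's inequality, with the constant $1/\sqrt2$ of [20], give
$$
\mathbb E|\Sigma_N|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_iX_{N,i}^2\Big)^{1/2}\ge\frac a{\sqrt{8d}}.
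$$
Now, one date at a time, replace $U_{t,1},\dots,U_{t,d}$ by a common variable $U_t$. Conditionally on the variables of the other dates, the summands keep their laws and become comonotone. By Lorentz's inequality [17], $\mathbb E|\Sigma_N|$ does not decrease. After $N$ replacements we have a calibrated single-factor model, which proves the bound $1/\sqrt{8d}$.

Finally, consider any calibrated single-factor model. Conditionally on $\mathcal F_{t-1}$, the increment $X_t-X_{t-1}$ has the law of $(g_i(U))_i$, with each $g_i$ nondecreasing and centered. The variables $g_i(U)-g_i(\frac12)$ all have the same sign, and $\sum_ig_i(\frac12)$ is a median of $\sum_ig_i(U)$. Hence
$$
\mathbb E\Big|\sum_ig_i(U)\Big|\ge\sum_i\mathbb E\big|g_i(U)-g_i(\tfrac12)\big|\ge\frac12\sum_i\mathbb E|g_i(U)|.
$$
The last step uses $|g_i(\frac12)|\le\mathbb E|g_i(U)-g_i(\frac12)|$, which holds by centering. Summing over $t$,
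$$
\frac a2\le\sum_{t=1}^N\mathbb E|\Sigma_t-\Sigma_{t-1}|\le2N\,\mathbb E|\Sigma_N| .
$$
This gives the bound $1/(4N)$. ∎

### 4.3. Examples with Prescribed Groups

*Proof of Theorem 2.6.* If $[d]\in\mathcal K$, take $N=1$ and every marginal uniform on $\{-1,1\}$. Otherwise let $\mathcal A$ be the ansatz of all laws. We construct one test for each $I\notin\mathcal K$.

Let $q=|I|\ge2$ and fix $i_0\in I$. Let $v_i$, for $i\in I\setminus\{i_0\}$, be independent symmetric signs. Let $v_{i_0}$ be their average, and let $v_i=0$ outside $I$. Take $\lambda=\operatorname{Law}(v)$. Let $\omega_{i_0}$ be uniform on $\pm1/(q-1)$, and let every other $\omega_i$ be the point mass at $0$.

Every vector of $H_I$ has its $i_0$-th coordinate equal to the average of its other coordinates. Neither point of $\Gamma_I$ has this property, so $I$ fails.

Every group $B$ that does not contain $I$ passes. If $i_0\notin B$, take $\xi=0$. Otherwise choose $h\in I\setminus B$, and take $\xi_{i_0}=v_h/(q-1)$ with all other coordinates zero. In particular, every nonempty member of $\mathcal K$ passes all the tests.

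Apply Proposition 3.4, and let $a^*$ be the maximum over partitions in the statement. Outside $E_m$, the level sets of $i\mapsto Y_{m,i}$ belong to $\mathcal K$. Summing (3.4) over the rounds shows that every calibrated model satisfies
$$
\sum_{i<j}a_{ij}\,\mathbb E[X_{N,i}X_{N,j}]\le a^*+\zeta\sum_{i<j}a_{ij}.
$$
Conversely, take an optimal partition and run the models of Proposition 3.4 ii) independently on its blocks. The resulting value is at least $a^*-3J^{-1/6}\sum_{i<j}a_{ij}$. Taking $J$ large completes the proof. ∎

## Appendix A. Proof of Lemma 3.7

The bound on $\mathbb EL_n^2$ follows by summing the conditional variances. For $\eta>0$ define
$$
u_m(x)=\mathbb Ef\Big(x+\sqrt{\eta^2+\kappa(1-m/n)}\;G\Big).
$$
Then $0\le u_m''\le1/\eta$ and $|u_m'''|\le C/\eta^2$. Also $u_m(x)=\mathbb Eu_{m+1}(x+\sqrt{\kappa/n}\,G)$. Expanding $u_{m+1}$ around $L_m$ in both terms on the left below gives
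$$
\begin{aligned}
\mathbb E[u_{m+1}(L_{m+1})\mid\mathcal G_m]-u_m(L_m)
&\le\tfrac12u_{m+1}''(L_m)\Big(\operatorname{Var}(L_{m+1}\mid\mathcal G_m)-\frac\kappa n\Big)+\frac C{\eta^2n^{3/2}}\\
&\le\frac{1_{E_m}}{2\eta n}+\frac C{\eta^2n^{3/2}} .
\end{aligned}
$$
Jensen's inequality gives $f\le u_n$, and the Lipschitz property gives $u_0(0)\le\mathbb Ef(\sqrt\kappa\,G)+\eta$. Summing over $m$,
$$
\mathbb Ef(L_n)\le\mathbb Ef(\sqrt\kappa\,G)+\eta+\frac\zeta{2\eta}+\frac C{\eta^2\sqrt n}.
$$
Take $\eta=\zeta^{1/2}+n^{-1/6}$. ∎

## Appendix B. Proof of Proposition 2.3

A square-integrable single-factor model is an (A2)-model with $\theta=0$, so it suffices to treat (A2). A square-integrable martingale is an (A2)-model exactly when the processes
$$
2X_{t,i}X_{t,j}+\theta\big(uX_{t,i}^2+u^{-1}X_{t,j}^2\big),\qquad i\ne j,\quad u\in\mathbb Q_{>0},\tag{B.1}
$$
are all submartingales. This follows by minimizing their conditional drift over $u$.

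Take the marginals of Theorem 2.2 with $\varepsilon/2$ in place of $\varepsilon$. For $\eta>0$ set
$$
\mu_{t,i}^\eta=\mu_{t,i}*\mathcal N(0,\eta t).
$$
These laws have smooth positive densities. Convolution with a nondegenerate centered Gaussian strictly increases $\int|x-z|\,d\mu(x)$ for every $z$, which gives the required strict inequality.

Part i) holds for small $\eta$. So does ii), after adding one independent Gaussian random walk with step variance $\eta$ to all the assets.

Suppose that iii) fails along a sequence $\eta\to0$. The marginals converge weakly and their squares are uniformly integrable. Hence the laws of the offending models have a subsequence converging in the quadratic Wasserstein distance. The martingale property and the submartingale properties (B.1) pass to the limit in its natural filtration, by testing against bounded nonnegative continuous functions of the past.

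The limit is therefore an (A2)-model calibrated to $\vec\mu$, and it satisfies iii) with $\varepsilon/2$. But $\mathbb ES^2$ converges along the subsequence, and $\mathbb Ef(S)$ converges uniformly over $1$-Lipschitz $f$. This is a contradiction. ∎
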